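\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{On the Smallest Decoder Error Probability of Rank Metric Codes with Arbitrary Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded rank distance decoder for an $n\times n$ maximum rank distance
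code with error correction capability $t$ has decoder error probability
$O(q^{-t^2})$. In this paper, we ask how far this can be lowered by
\emph{any} code of the same size and \emph{any} decoder that corrects most
errors of rank $t$. We show that the answer changes abruptly at the rank
$u^*=tn/(n-t)$. If $u\ge u^*+1$, the errors of some rank at most $u$ are
miscorrected with probability $\Omega(q^{-t^2})$. If $t\le u\le u^*-h$ with
$1\le h\le t$, a zero-padded Gabidulin code has a polynomial-time decoder
that corrects all but a fraction $2q^{-h}$ of the errors of rank $t$ and
\emph{never} miscorrects an error of rank at most $u$. More generally, for
$m\times n$ arrays with $m\ge n$ and $h\ge2$, the largest number of
information symbols compatible with this guarantee is $(m-t)(n-u)+O(hm)$.
When $m\ge n+t$, the same decoder also corrects most errors of every rank
below $t$. We prove that this comes at a price for nearly square arrays with
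$u$ close to $n$, where accepting error-free words already limits the code
to $(m-u)(n-u)+O(1)$ information symbols.
\end{abstract}

\section{Introduction}\label{sec:intro}

Codes in the rank metric \cite{delsarte,gabidulin,roth91} protect
$m\times n$ arrays over $\GF(q)$ against additive errors of low rank, which
arise in data storage \cite{roth91} and in network coding \cite{skk08}. For
$n\le m$, a code correcting every error of rank at most $t$ has at most
$q^{m(n-2t)}$ codewords, and maximum rank distance (MRD) codes have exactly
this many. An error of larger rank leads either to a decoder failure, which
the receiver notices, or to a decoder error, which it does not.

In analogy with the work of McEliece and Swanson on Reed--Solomon codes
\cite{mceliece}, Gadouleau and Yan \cite{gy08} bounded the decoder error
probability (DEP) of bounded rank distance decoders for MRD codes. When
errors of equal rank are equiprobable, it is less than $K_q^{-2}q^{-t^2}$,
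where $K_q=\prod_{i\ge1}(1-q^{-i})$. They later proved the bound
$K_q^{-2}q^{-t(m-n+t)}$ for all codes with minimum distance $2t+1$, and
showed that an MRD code with this distance has DEP greater than
$K_qq^{-t(m-n+t)}$ for errors of rank $t+1$
\cite[Propositions 1 and 2]{gy2}. At the rate of an MRD code, this leaves
only a constant factor to gain, provided that \emph{every} error of rank at
most $t$ must be corrected.

However, the reason given in \cite{gy08} for studying the DEP is that a
failure can be repaired, for instance by retransmission. It is then
reasonable to give up on a small fraction of the errors of rank $t$ if this
makes decoder errors rarer. The code no longer needs a large minimum
distance, and the lower bound in \cite{gy2} no longer applies. In this
paper, we determine when this freedom helps. For a code with $q^\kappa$
codewords, define the \emph{critical rank} $u^*$ and the density $\Delta$ by
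\begin{equation}\label{eq:critical}
 u^*=n-\frac{\kappa}{m-t},\qquad \Delta=q^{\kappa-(m-t)(n-t)}.
\end{equation}
At the size of an MRD code, $\Delta=q^{-t(m-n+t)}$ and
$u^*=t(2m-n)/(m-t)$. Our first result (Proposition~\ref{prop:lower}) holds
for all codes, linear or not, and all decoders. It implies that if at least
half of the errors of rank $t$ are corrected and $u>t$ satisfies
$u\ge u^*+1$, then the DEP is $\Omega(\Delta)$ for some rank at most $u$.
Our second result (Proposition~\ref{prop:upper}) is a matching
construction. For $t\le u\le u^*-h$ and $1\le h\le t$, it corrects all but a
fraction $2q^{-h}$ of the errors of rank $t$, and its DEP is \emph{zero} for
all ranks up to $u$ and $O(\Delta)$ for all other ranks. For example, take
$m=n$ and $t=n/3$. The bound $O(q^{-t^2})$ can be replaced by zero for
errors of rank up to almost $n/2$, and it cannot be improved once errors of
rank slightly above $n/2$ may occur.

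Some comments on these results are in order.
\begin{enumerate}
\item Call a decoder \emph{$u$-safe} if it never miscorrects an error of
rank at most $u$. This is a worst-case guarantee, in the spirit of
erasures-only decoding \cite{forney}. Our two results show that a code with
a $u$-safe decoder correcting most errors of rank $t$ can carry about
$(m-t)(n-u)$ information symbols, and no more. The standard solutions are an
MRD code with distance $t+u+1$, which carries $m(n-t-u)$ symbols, and a
random code, which carries about $(m-u)(n-u)$. The capacity of the channel
with errors of rank $t$ gives the upper bound $(m-t)(n-t)+O(1)$
\cite{skk10}, which corresponds to the case $u=t$.

\item Errors of rank below $t$ need separate attention. Our $u$-safe decoder
handles the ranks from $t-(m-n)$ to $t$, and hence all ranks up to $t$ if
$m\ge n+t$. On square arrays it handles rank $t$ only. A second decoder for
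the same code handles all ranks up to $t$ on arrays of every shape. Its DEP
for a rank $v\le u$ need not be zero, but it is
$O(\Delta q^{-2(u+1-t)(u+1-v)})$. Thus $u^*$ remains the threshold for
improving the exponent of the DEP.

\item This distinction is unavoidable. If $u\ge t\ge m-n+3(n-u)+8$, a
$u$-safe decoder can succeed with probability at least $1/2$ for both ranks
$0$ and $t$ only when $\kappa\le(m-u)(n-u)+O(1)$
(Proposition~\ref{prop:square}). Random codes are essentially optimal in
this range. For the remaining parameters with $m<n+t$, we do not determine
the largest code having a $u$-safe decoder for all ranks up to $t$.
Proposition~\ref{prop:half} gives a construction for square arrays.
\end{enumerate}

Our first lower bound counts pairs of words in the cosets of an elementary
linear subspace (ELS), a notion taken from \cite{gy08}. Our construction
combines known ingredients. Roth \cite{roth97} showed that tolerating a
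small probability of incorrect decoding saves redundancy for crisscross
errors. Silva, Kschischang, and K\"otter \cite{skk10} used zero rows and
columns to trap a random error of rank $t$. Bidoux, Briaud, Bros, and
Gaborit \cite{bidoux} appended zero coordinates to a Gabidulin code in order
to decode random errors of larger rank. We pad a Gabidulin code in both
directions, and our Corollary~\ref{cor:border} contains a two-sided form of
the inequality behind \cite[Proposition 1]{bidoux}. To our knowledge, the
two lower bounds, the DEP analysis of padded codes, and the resulting
threshold are new.

Section~\ref{sec:prelim} fixes the notation and recalls known facts.
Section~\ref{sec:comb} collects the counting lemmas. Padded Gabidulin codes
are studied in Section~\ref{sec:padded}, and the bounds on the DEP are
proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

We work with matrices in $\GF(q)^{m\times n}$, where $n\le m$, and the
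distance between $\bX$ and $\bY$ is $\rk(\bX-\bY)$. Throughout, $t$, $u$,
and $h$ are integers and $1\le t<n$. For a $j$-dimensional subspace $W$ of
$\GF(q)^n$, let $\mathcal V_W$ be the set of the $q^{mj}$ matrices whose
rows lie in $W$. This is the matrix form of an ELS with dimension $j$.

Let $A(m,v)=\prod_{i=0}^{v-1}(q^m-q^i)$ and ${n\brack v}=A(n,v)/A(v,v)$.
There are $N_v={n\brack v}A(m,v)$ matrices of rank $v$, and
$V_v\le{n\brack v}q^{mv}$ matrices of rank at most $v$. We use the estimates
\cite{gy08,gy2}
\begin{equation}\label{eq:basic}
 K_qq^{mv}<A(m,v)\le q^{mv},\qquad
 q^{v(n-v)}\le{n\brack v}<K_q^{-1}q^{v(n-v)},
\end{equation}
where $K_q\ge K_2>0.288$. They imply, for matrices of any shape and
$0\le v\le\min\{m,n\}$,
\begin{equation}\label{eq:fraction}
 K_qq^{-(m-v)(n-v)}<\frac{N_v}{q^{mn}}\le\frac{V_v}{q^{mn}}
 <K_q^{-1}q^{-(m-v)(n-v)}.
\end{equation}
If $\bA\in\GF(q)^{m\times v}$ and $\bB\in\GF(q)^{v\times n}$ are independent
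and uniform among the matrices of rank $v$, then $\bA\bB$ is uniform among
the $m\times n$ matrices of rank $v$.

A \emph{code} is a nonempty set $C\subseteq\GF(q)^{m\times n}$. We write
$\kappa=\log_q|C|$ and define $u^*$ and $\Delta$ by (\ref{eq:critical}). A
\emph{decoder} is any map that assigns to each matrix either a codeword or a
failure. Suppose that a uniformly chosen codeword is sent and that an
independent error, uniform among those of rank $v$, is added. We denote by
$P_C(v)$ the probability that the decoder returns the sent codeword, and by
$P_E(v)$ the probability that it returns another codeword. We also put
\[
 P_E^*(u)=\max_{0\le v\le u}P_E(v).
\]
This is the largest DEP over all channels whose errors have rank at most $u$
and are equiprobable within each rank. A decoder is $u$-safe if
$P_E^*(u)=0$. Equivalently, whenever it decodes $\bY$ to $\bX$, no other
codeword lies within distance $u$ of $\bY$.

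We need two facts about Gabidulin codes. First, for $n'\le m'$ they form a
chain of $\GF(q)$-linear codes
$\{\mathbf 0\}=\mathcal G_0\subset\mathcal G_1\subset\cdots\subset\mathcal G_{n'}$
in $\GF(q)^{m'\times n'}$, where $\mathcal G_k$ has $q^{m'k}$ codewords and,
for $k\ge1$, minimum distance $n'-k+1$ \cite{delsarte,gabidulin,roth91}.
Second, they can be decoded from errors together with row and column
erasures \cite{skk08}. Precisely, let
$\bL\in\GF(q)^{(m'-\mu)\times m'}$ and $\bR\in\GF(q)^{n'\times(n'-\nu)}$
have full rank. Given $\bY$, $\bL$, and $\bR$, a polynomial number of
operations in $\GF(q)$ suffices to find the codeword $\bX\in\mathcal G_k$
satisfying
\begin{equation}\label{eq:erasure}
 2\,\rk\big(\bL(\bY-\bX)\bR\big)+\mu+\nu\le n'-k,
\end{equation}
whenever there is one.

\section{Combinatorial Results}\label{sec:comb}

We begin with two properties of random matrices with a given rank.

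\begin{lemma}\label{lem:rows}
Let $\bF$ be uniform among the matrices of rank $s$, and let $0\le i\le s$.
The first $i$ rows of $\bF$ are linearly dependent with probability less
than $q^{i-s}$. The same holds for the first $i$ columns.
\end{lemma}

\begin{proof}
The left kernel of $\bF$ is a uniform subspace with dimension $m-s$, so it
contains a given nonzero vector with probability at most $q^{-s}$. Sum over
the $q^i-1$ nonzero vectors supported on the first $i$ coordinates. Columns
are treated in the same way.
\end{proof}

\begin{lemma}\label{lem:els}
Let $t<u\le n$ and $j=u-t$. For a $j$-dimensional subspace $W$ of
$\GF(q)^n$, let $\mathcal S_W$ be the set of matrices of rank $t$ whose row
space meets $W$ trivially. Let $w_v$ be the fraction of $(m-t)\times j$
matrices that have rank $v-t$.
\begin{enumerate}
\item The cardinality of $\mathcal S_W$ is
$S=q^{tj}{n-j\brack t}A(m,t)>K_qq^{t(m+n-t)}$.
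\item If $\bE\in\mathcal S_W$ and $\bZ$ is uniform in $\mathcal V_W$, then
$\rk(\bE+\bZ)=v$ with probability $w_v$. In particular, exactly $q^{tj}$
choices of $\bZ$ give rank $t$, and all others give a rank in
$\{t+1,\ldots,u\}$.
\item Choose $W$ uniformly, and then $\bE\in\mathcal S_W$ and
$\bZ\in\mathcal V_W$ uniformly and independently. Then $\bE$ is uniform
among the matrices of rank $t$, and $\bE+\bZ$ is uniform given its rank.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $q^{tj}{n-j\brack t}$ subspaces with dimension $t$ meeting $W$
trivially, and each is the row space of $A(m,t)$ matrices. Together with
(\ref{eq:basic}), this gives 1). After a change of basis of $\GF(q)^n$ we
have $\bE=(\bE_1,\mathbf 0,\mathbf 0)$ and
$\bZ=(\mathbf 0,\bZ_1,\mathbf 0)$, where $\bE_1$ has $t$ independent columns
and $\bZ_1$ is a uniform $m\times j$ matrix. The rank of $\bE+\bZ$ is $t$
plus the rank of $\bZ_1$ modulo the column space of $\bE_1$, which gives 2).
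Finally, both distributions in 3) are invariant under multiplication by
invertible matrices on either side, and this action is transitive on the
matrices of each rank.
\end{proof}

We next consider matrices whose first rows and columns are known. Fix
$0\le a<m$ and $0\le b<n$, and put $m'=m-a$ and $n'=n-b$. The \emph{border}
of a matrix $\bY$ consists of its first $a$ rows and its first $b$ columns.
Its \emph{interior} $\bY^\circ$ is the remaining $m'\times n'$ block. Let
$\alpha(\bY)$, $\beta(\bY)$, and $\gamma(\bY)$ be the ranks of the first $a$
rows, of the first $b$ columns, and of the $a\times b$ corner, respectively.
The following rank formula is classical (see \cite{marsaglia}).

\begin{lemma}\label{lem:border}
Given a border with ranks $\alpha,\beta,\gamma$, Gaussian elimination yields
a matrix $\bT$ and full-rank matrices
$\bL\in\GF(q)^{(m'-\beta+\gamma)\times m'}$ and
$\bR\in\GF(q)^{n'\times(n'-\alpha+\gamma)}$ such that every $\bY$ with this
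border satisfies
\[
 \rk(\bY)=\alpha+\beta-\gamma+\rk\big(\bL(\bY^\circ-\bT)\bR\big).
\]
\end{lemma}

\begin{proof}
Operations among the first $a$ rows and among the first $b$ columns reduce
the corner to an identity block of size $\gamma$ surrounded by zeros. Use
this block to clear its rows and columns, and delete them. What remains is
\[
 \begin{pmatrix}\mathbf 0&\bY_{12}\\ \bY_{21}&\bY^\circ-\bT\end{pmatrix},
\]
where $\bY_{12}$, $\bY_{21}$, and $\bT$ depend only on the border,
$\rk(\bY_{12})=\alpha-\gamma$, and $\rk(\bY_{21})=\beta-\gamma$. Let the
rows of $\bL$ be a basis of the left kernel of $\bY_{21}$, and let the
columns of $\bR$ be a basis of the right kernel of $\bY_{12}$. Eliminating
with $\bY_{12}$ and $\bY_{21}$ shows that the displayed matrix has rank
$\rk(\bY_{12})+\rk(\bY_{21})+\rk(\bL(\bY^\circ-\bT)\bR)$.
\end{proof}

\begin{corollary}\label{cor:border}
Fix a border with ranks $\alpha,\beta,\gamma$.
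\begin{enumerate}
\item If $\bE$ and $\bF$ both have this border, then
$\rk(\bE)+\rk(\bF)\ge\rk(\bE-\bF)+\alpha+\beta$.
\item If some matrix of rank $v$ has this border, then $m'+\alpha-v$ and
$n'+\beta-v$ are nonnegative, and the number of such matrices is less than
$K_q^{-1}q^{m'n'-(m'+\alpha-v)(n'+\beta-v)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:border} and the triangle inequality,
\[
 \rk(\bE)+\rk(\bF)\ge
 2(\alpha+\beta-\gamma)+\rk\big(\bL(\bE^\circ-\bF^\circ)\bR\big).
\]
Multiplication by $\bL$ and $\bR$ lowers the rank by at most
$(\beta-\gamma)+(\alpha-\gamma)$, which gives 1). The affine map
$\bY^\circ\mapsto\bL(\bY^\circ-\bT)\bR$ is onto, so 2) follows from
(\ref{eq:fraction}) applied to its images of rank $v-\alpha-\beta+\gamma$.
\end{proof}

Our last lemma shows that, on nearly square arrays and for $u$ close to $n$,
balls of radius $u$ around sufficiently many well separated matrices cover
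most matrices of rank $t$. The proof uses the second moment method.

\begin{lemma}\label{lem:cover}
Let $t\le u<n$ and $\ell=n-u$, and suppose that
$\sigma=t-(m-n)-3\ell\ge0$. Let $\mathcal D$ be a set of $M\ge1$ matrices
whose ranks and pairwise distances all exceed $u$. The fraction of matrices
of rank $t$ at distance more than $u$ from every member of $\mathcal D$ is
at most
\[
 4K_q^{-2}\left(q^{-\sigma}+\frac{q^{(m-u)(n-u)}}{M}\right).
\]
\end{lemma}

\begin{proof}
Let $\bA$ be uniform among \emph{all} $m\times t$ matrices, let $\bB$ be
uniform among the $t\times n$ matrices of rank $t$, and let $\bU,\bU'$ be
uniform $n\times\ell$ matrices, all four being independent. Define a
function of $\bA$ and $\bB$ by
\[
 \xi=\sum_{\bD\in\mathcal D}\Pr_{\bU}
 \big[\rk(\bD\bU)=\ell\ \text{ and }\ \bA\bB\bU=\bD\bU\big].
\]
If $\xi>0$, then some $\bA\bB-\bD$ has a kernel of dimension at least
$\ell$, and hence rank at most $u$. Each of $\bD\bU$ and $\bB\bU$ has rank
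less than $\ell$ with probability at most $q^{\ell-t}$, and $\bA\bB\bU$ is
uniform when $\bB\bU$ has rank $\ell$. Therefore
\begin{equation}\label{eq:first}
 \mathbb E\,\xi\ge Mq^{-m\ell}(1-2q^{\ell-t}).
\end{equation}

The second moment $\mathbb E\,\xi^2$ is the sum over
$\bD,\bD'\in\mathcal D$ of the probability $\pi(\bD,\bD')$ that $\bD\bU$ and
$\bD'\bU'$ have rank $\ell$ and $\bA\bB(\bU,\bU')=(\bD\bU,\bD'\bU')$. Let
$H\subseteq\GF(q)^{2\ell}$ be the right kernel of $\bB(\bU,\bU')$, and let
$i=\dim H$. Write a basis of $H$ as the columns of a matrix with upper half
$\bH_1$ and lower half $\bH_2$. The event in question requires
\begin{equation}\label{eq:gamma}
 \boldsymbol\Gamma\begin{pmatrix}\bU\bH_1\\ \bU'\bH_2\end{pmatrix}=\mathbf 0,
 \qquad\text{where }
 \boldsymbol\Gamma=\begin{pmatrix}\bD&\bD'\\ \bB&\bB\end{pmatrix},
\end{equation}
and given $\bB,\bU,\bU'$ it has probability at most $q^{-m(2\ell-i)}$. Since
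$\bD\bU$ and $\bD'\bU'$ are injective, (\ref{eq:gamma}) forces $\bH_1$ and
$\bH_2$ to have the same kernel, so both have rank $i$ and $i\le\ell$. For a
fixed subspace $H$ with this property, $\bU\bH_1$ and $\bU'\bH_2$ are
independent and uniform. Given $\bB$, (\ref{eq:gamma}) thus holds with
probability $q^{-i\,\rk(\boldsymbol\Gamma)}$. Summing over $H$, we obtain
\begin{equation}\label{eq:pair}
 q^{2m\ell}\pi(\bD,\bD')\le
 \sum_{i=0}^{\ell}{2\ell\brack i}\,
 \mathbb E\,q^{i(m-\rk(\boldsymbol\Gamma))}.
\end{equation}

If $\bD\ne\bD'$, subtracting the first block column of $\boldsymbol\Gamma$
from the second shows that
$\rk(\boldsymbol\Gamma)\ge\rk(\bD'-\bD)+\rk(\bB)\ge u+1+t$. By
(\ref{eq:basic}), the right side of (\ref{eq:pair}) is then at most
\[
 1+K_q^{-1}\sum_{i\ge1}q^{-i(\sigma+1+i)}\le1+K_q^{-1}q^{-\sigma}.
\]
If $\bD=\bD'$, then $\rk(\boldsymbol\Gamma)=n-z$, where
$z=\dim(\ker\bD\cap\ker\bB)$. As $\dim\ker\bD<\ell$, this kernel has at most
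$q^{\ell y}$ subspaces with dimension $y$, and each lies in $\ker\bB$ with
probability at most $q^{-ty}$. Since $t>2\ell$, we get
$\mathbb E\,q^{iz}\le\sum_{y\ge0}q^{y(2\ell-t)}\le2$. The right side of
(\ref{eq:pair}) is then at most
\[
 2K_q^{-1}\sum_{i=0}^{\ell}q^{i(2\ell-i+m-n)}\le4K_q^{-1}q^{(m-u)\ell}.
\]
Hence $\mathbb E\,\xi^2\le M^2q^{-2m\ell}(1+\eta)$, with
$\eta=K_q^{-1}q^{-\sigma}+4K_q^{-1}q^{(m-u)\ell}/M$. By (\ref{eq:first}) and
the Cauchy--Schwarz inequality,
\[
 \Pr[\xi=0]\le1-\frac{(\mathbb E\,\xi)^2}{\mathbb E\,\xi^2}
 \le\eta+4q^{\ell-t}\le\eta+q^{-\sigma}.
\]
It remains to condition on $\rk(\bA)=t$, an event of probability greater
than $K_q$.
\end{proof}

\section{Properties of Padded Gabidulin Codes}\label{sec:padded}

\subsection{Padded Gabidulin codes}

\begin{definition}[Padded Gabidulin code]\label{def:padded}
Suppose that $n'\le m'$, and let $\kappa$ be an integer with
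$1\le\kappa\le m'n'$. Put $k=\lceil\kappa/m'\rceil$ and $d=n'-k+1$, and
choose a $\GF(q)$-linear code $\mathcal G$ with dimension $\kappa$ such that
$\mathcal G_{k-1}\subset\mathcal G\subseteq\mathcal G_k$. The code
$C(a,b,\kappa)$ consists of the $m\times n$ matrices with zero border and
with interior in $\mathcal G$.
\end{definition}

The following variant of \cite[Lemma 6]{gy08} allows $\kappa$ to be
arbitrary.

\begin{lemma}[Rank distribution]\label{lem:distribution}
For $1\le w\le n'$, the fraction of $m'\times n'$ matrices of rank $w$ that
belong to $\mathcal G$ is at most
\[
 \frac{q^{m'w}}{A(m',w)}\,q^{\kappa-m'n'}<K_q^{-1}q^{\kappa-m'n'}.
\]
\end{lemma}

\begin{proof}
The fraction is zero for $w<d$. An ELS with dimension $d$ meets
$\mathcal G_{k-1}$ trivially, and so is complementary to it by counting
dimensions. Hence $\mathcal G+\mathcal V$ is the whole space for every ELS
$\mathcal V$ with dimension $w\ge d$, and
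$|\mathcal G\cap\mathcal V|=q^{\kappa+m'w-m'n'}$. Sum over the
${n'\brack w}$ choices of $\mathcal V$ and divide by ${n'\brack w}A(m',w)$.
\end{proof}

The border of a received word is that of the error. The more of the error it
reveals, the farther the received word is from all wrong codewords.

\begin{lemma}[Distance to wrong codewords]\label{lem:margin}
For a matrix $\bF$, let $\lambda(\bF)=d+\alpha(\bF)+\beta(\bF)-\rk(\bF)$.
Every other matrix in the coset $\bF+C(a,b,\kappa)$ has rank at least
$\lambda(\bF)$. If $\lambda(\bF)>\rk(\bF)$, then $\bF$ is the unique matrix
of least rank in its coset, and it can be computed in polynomial time from
any member of the coset.
\end{lemma}

\begin{proof}
Distinct members of a coset have the same border and are at distance at
least $d$. The first claim, and with it the uniqueness, thus follows from
Corollary~\ref{cor:border}. Given $\bY=\bX+\bF$ with
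$\bX\in C(a,b,\kappa)$, compute $\bL$, $\bR$, and $\bT$ from its border. Put
$\mu=\beta-\gamma$ and $\nu=\alpha-\gamma$. By Lemma~\ref{lem:border},
\[
 2\,\rk\big(\bL(\bY^\circ-\bT-\bX^\circ)\bR\big)+\mu+\nu
 =2\,\rk(\bF)-\alpha-\beta\le d-1.
\]
This is condition (\ref{eq:erasure}), so $\bX^\circ$ can be recovered from
$\bY^\circ-\bT$.
\end{proof}

\subsection{Exposed errors}\label{sec:exposed}

We now choose the padding. Suppose that
\begin{equation}\label{eq:params}
 1\le h\le t\le u<n-h,\qquad 1\le\kappa\le(m-t+h)(n-u-h),
\end{equation}
and set
\[
 \tau=t-(m-n),\qquad a=t-h,\qquad b=\max\{0,\tau-h\}.
\]
Then $n'=\min\{n,m'\}$ and $k\le n-u-h\le n'$. Hence $C(a,b,\kappa)$ is
defined, and
\begin{equation}\label{eq:d}
 d\ge u+h-b+1.
\end{equation}

\begin{definition}[Exposed matrix]
A matrix $\bF$ of rank $s$ is \emph{exposed} if $s\le t$,
$\alpha(\bF)\ge s-h$, and $\beta(\bF)\ge\min\{b,s-h\}$.
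\end{definition}

\begin{lemma}\label{lem:exposed}
Let $0\le s\le t$. The fraction of matrices of rank $s$ that are not exposed
is less than $2q^{-h}$. Every exposed $\bF$ of rank $s$ satisfies
$a-\alpha(\bF)\le t-s$, $b-\beta(\bF)\le t-s$, and
\begin{equation}\label{eq:lambda}
 \lambda(\bF)\ge u+1-\max\{0,\tau-s\}\ge s+(u+1-t).
\end{equation}
\end{lemma}

\begin{proof}
All matrices of rank $s\le h$ are exposed. For $s>h$, apply
Lemma~\ref{lem:rows} to the first $s-h\le a$ rows and to the first
$\min\{b,s-h\}$ columns. This proves the first claim. If $\bF$ is exposed,
then $a-\alpha\le t-s$ by definition. We also have
$b-\beta\le\max\{0,\tau-s\}\le t-s$. Indeed, this is clear if $b=0$, and
otherwise $b=\tau-h$. Finally, (\ref{eq:d}) and $\alpha\ge s-h$ give
$\lambda(\bF)\ge u+1-(b-\beta)$.
\end{proof}

\section{Performance of Rank Metric Codes}\label{sec:main}

\subsection{A lower bound for all codes and decoders}

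We compare the decoder with itself on pairs of correctly decoded words that
differ by an element of an ELS. Few such pairs can belong to the same
codeword, and the others produce decoder errors.

\begin{proposition}\label{prop:lower}
Let $t<u\le n$, and let $S$ and $w_v$ be as in Lemma~\ref{lem:els}. For
every code $C$ and every decoder, with $p=P_C(t)$,
\begin{equation}\label{eq:lower}
 \sum_{v=t+1}^{u}w_vP_E(v)\ge p^2\,\frac{|C|\,S}{q^{mn}}-p\,q^{-(m-t)(u-t)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $j=u-t$. Draw $\bX\in C$ uniformly, and draw $W$, $\bE$, and $\bZ$ as in
Lemma~\ref{lem:els}. By that lemma, the left side of (\ref{eq:lower}) is the
probability that $\rk(\bE+\bZ)>t$ and $\bX+\bE+\bZ$ is decoded to a codeword
other than $\bX$.

For a fixed $W$, let $G_W$ be the set of words $\bX+\bE$, with $\bX\in C$
and $\bE\in\mathcal S_W$, that are decoded to $\bX$. A word of $G_W$
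determines $\bX$ through the decoder, and hence determines $\bE$. Since
$\bE$ is uniform of rank $t$ when $W$ is random,
$\mathbb E|G_W|=p|C|S$.

The ELS $\mathcal V_W$ has $q^{m(n-j)}$ cosets. By the Cauchy--Schwarz
inequality, at least $|G_W|^2q^{-m(n-j)}$ pairs
$(\bX+\bE,\bZ)\in G_W\times\mathcal V_W$ satisfy $\bX+\bE+\bZ\in G_W$. By
Lemma~\ref{lem:els}, at most $q^{tj}|G_W|$ of them have $\rk(\bE+\bZ)=t$.
For each remaining pair, $\bX+\bE+\bZ$ is at distance more than $t$ from
$\bX$. Being in $G_W$, it is decoded to a codeword at distance exactly $t$,
which therefore differs from $\bX$. There are $|C|Sq^{mj}$ equally likely
triples $(\bX,\bE,\bZ)$ for each $W$, so the left side of (\ref{eq:lower})
is at least
\[
 \frac{q^{-m(n-j)}\,\mathbb E\big(|G_W|^2\big)-q^{tj}\,\mathbb E|G_W|}
 {|C|\,S\,q^{mj}}.
\]
The result follows from $\mathbb E(|G_W|^2)\ge(\mathbb E|G_W|)^2$.
\end{proof}

\begin{corollary}\label{cor:lower}
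Let $t<u\le n$. For every code and every decoder, with $p=P_C(t)$,
\begin{equation}\label{eq:lower2}
 P_E^*(u)\ge p\,\Delta\left(K_q\,p-q^{-(m-t)(u-u^*)}\right).
\end{equation}
In particular, if the decoder is $u$-safe, then
$p\,|C|\le K_q^{-1}q^{(m-t)(n-u)}$.
\end{corollary}

\begin{proof}
The weights $w_v$ in (\ref{eq:lower}) sum to at most one. Moreover,
$|C|Sq^{-mn}>K_q\Delta$ by Lemma~\ref{lem:els}, and
$\Delta=q^{-(m-t)(u^*-t)}$. This gives (\ref{eq:lower2}). For the last
claim, note that $q^{-(m-t)(u-u^*)}=q^{(m-t)(n-u)}/|C|$.
\end{proof}

The last bound also holds for $u=t$, since the $p|C|N_t$ correctly decoded
words are distinct.

When $t$ is fixed and the arrays are large and square,
Proposition~\ref{prop:lower} is sharp even in the constant. Recall that
$A(t,t)=q^{t^2}\prod_{i=1}^t(1-q^{-i})$ is the order of $\mathrm{GL}_t(q)$.

\begin{corollary}\label{cor:constant}
Fix $q$, $t$, and $u>t$, and let $m=n\to\infty$. For any codes with
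$q^{n(n-2t)}$ codewords and any decoders with $P_C(t)\to1$,
\[
 \liminf P_E(u)\ge\frac1{A(t,t)}.
\]
For Gabidulin codes with bounded rank distance decoders,
$P_E(u)\to1/A(t,t)$.
\end{corollary}

\begin{proof}
In (\ref{eq:lower}) we have $w_u\to1$ and $Sq^{-2tn}\to1/A(t,t)$, which
proves the first claim. For a Gabidulin code, $N_uP_E(u)$ counts the pairs
$(\bE,\bF)$ with $\rk(\bE)=u$ and $\rk(\bF)\le t$ whose difference is a
codeword. Over all $N_uV_t$ pairs with these ranks, the difference has rank
between $1$ and $u+t$ and is uniform given its rank.
Lemma~\ref{lem:distribution} with $a=b=0$ then gives
\[
 P_E(u)\le(1+o(1))V_tq^{-2tn}\le(1+o(1)){n\brack t}q^{-tn},
\]
and the last expression tends to $1/A(t,t)$.
\end{proof}

\subsection{Performance of padded Gabidulin codes}

Consider the code $C=C(a,b,\kappa)$ of Section~\ref{sec:exposed}. By
(\ref{eq:lambda}) and Lemma~\ref{lem:margin}, each coset of $C$ contains at
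most one exposed matrix. The \emph{full decoder} returns $\bY-\bF$ if the
coset of the received word $\bY$ contains an exposed matrix $\bF$, and fails
otherwise. The \emph{strict decoder} does the same, but also fails if
$\rk(\bF)<\tau$. The two coincide when $m\ge n+t$. Both run in polynomial
time, by applying the algorithm of Lemma~\ref{lem:margin} and testing its
output.

\begin{proposition}\label{prop:upper}
Suppose that (\ref{eq:params}) holds. This is the case, in particular, if
$\kappa\ge1$, $1\le h\le t$, and $t\le u\le u^*-h$.
\begin{enumerate}
\item The strict decoder is $u$-safe, and $P_C(s)>1-2q^{-h}$ for
$\max\{0,\tau\}\le s\le t$.
\item The full decoder has $P_C(s)>1-2q^{-h}$ for $0\le s\le t$.
\item Both decoders satisfy
\[
 P_E(v)<2K_q^{-4}\Delta\cdot
 \begin{cases}
  q^{-2(u+1-t)(m-n+u+1-v)}&\text{for }0\le v\le u,\\
  1&\text{for }u<v\le n.
 \end{cases}
\]
\end{enumerate}
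\end{proposition}

\begin{proof}
If $\kappa\ge1$ and $u+h\le u^*$, then $u+h<n$ and
$\kappa=(m-t)(n-u^*)\le(m-t+h)(n-u-h)$, as required in (\ref{eq:params}).
The bounds on $P_C(s)$ follow from Lemma~\ref{lem:exposed}. An exposed
matrix of rank at least $\tau$ has $\lambda(\bF)\ge u+1$ by
(\ref{eq:lambda}), so the strict decoder is $u$-safe by
Lemma~\ref{lem:margin}.

It suffices to prove 3) for the full decoder. An error $\bE$ of rank $v$ is
miscorrected only if $\bE-\bF$ is a nonzero codeword for some exposed $\bF$.
Let $s=\rk(\bF)$, $x=t-s$, and $g=u+1-t\ge1$. Since $v\ge\lambda(\bF)$,
(\ref{eq:lambda}) shows that
\begin{equation}\label{eq:x}
 v-s\ge g,\qquad\text{and}\qquad x\ge m-n+u+1-v\ \text{ if }v\le u.
\end{equation}
Fix $s$ satisfying (\ref{eq:x}). Let $\mathcal P_s$ be the set of pairs
$(\bE,\bF)$ with equal borders such that $\bE$ has rank $v$ and $\bF$ is
exposed of rank $s$. This set is invariant under invertible operations among
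the last $m'$ rows and among the last $n'$ columns. Over $\mathcal P_s$, the
nonzero matrix $\bE^\circ-\bF^\circ$ is hence uniform given its rank. By
Lemma~\ref{lem:distribution}, the contribution of $s$ to $P_E(v)$ is at most
$K_q^{-1}q^{\kappa-m'n'}|\mathcal P_s|/N_v$.

Suppose that $\mathcal P_s$ is nonempty, and let $\phi$ be the least value
of $(m'+\alpha(\bF)-v)(n'+\beta(\bF)-v)$ over $\mathcal P_s$. By
Corollary~\ref{cor:border}, both factors are nonnegative and
$|\mathcal P_s|<K_q^{-1}N_sq^{m'n'-\phi}$. Applying (\ref{eq:fraction}) to
$N_s$ and $N_v$, we see that the contribution of $s$ is less than
$K_q^{-4}\Delta q^{\psi}$, where
\[
 \psi=(m-v)(n-v)-\phi-x(m+n-2t+x).
\]

We claim that $\psi\le-2gx$. By Lemma~\ref{lem:exposed}, the two factors of
$\phi$ are at least $m-v-x$ and $n-v-x$. If $x\le m-v$, then
$\phi\ge(m-v-x)(n-v-x)$, since the right side is nonpositive when $x>n-v$.
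This gives $\psi\le-2x(v-s)\le-2gx$. If $x>m-v$, then $(m-v)(n-v)\le x^2$,
and $\phi\ge0$ gives $\psi\le-x(m+n-2t)\le-2gx$. The claim follows. Summing
the geometric series over the values of $x\ge0$ allowed by (\ref{eq:x})
proves 3).
\end{proof}

For $2\le h\le t\le u<n-h$, the largest code with a $u$-safe decoder and
$P_C(t)\ge1-2q^{-h}$ thus satisfies
\[
 (m-t+h)(n-u-h)\le\log_q|C|\le(m-t)(n-u)+\log_q(2/K_q).
\]
We can now state how far the bound of \cite{gy08} can be improved.

\begin{corollary}\label{cor:mrd}
Let $n>2t$, and consider codes with $q^{m(n-2t)}$ codewords, for which
$u^*=t(2m-n)/(m-t)$.
\begin{enumerate}
\item If $u^*+1\le u\le n$ and $m-t\ge4$, then every such code and every
decoder with $P_C(t)\ge1/2$ satisfy $P_E^*(u)>\frac1{25}\,q^{-t(m-n+t)}$.
\item If $t\le u\le u^*-h$ and $1\le h\le t$, then some $\GF(q)$-linear code
of this size has a polynomial-time decoder with $P_C(t)>1-2q^{-h}$,
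$P_E^*(u)=0$, and $P_E^*(n)<2K_q^{-4}q^{-t(m-n+t)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\Delta=q^{-t(m-n+t)}$. Part 1) follows from (\ref{eq:lower2}) and
$\frac12(\frac12K_2-\frac1{16})>\frac1{25}$. Part 2) follows from
Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Errors of small rank on nearly square arrays}

When $m<n+t$, the strict decoder rejects errors of small rank, and even
error-free words. We show that in general no code of comparable size can
avoid this and remain $u$-safe.

\begin{proposition}\label{prop:square}
Let $t\le u<n$ and $\sigma=t-(m-n)-3(n-u)\ge0$. Every code with a $u$-safe
decoder and $P_C(0)|C|\ge2$ satisfies
\[
 P_C(t)\le4K_q^{-2}\left(q^{-\sigma}+\frac{q^{(m-u)(n-u)}}{P_C(0)|C|-1}\right).
\]
In particular, if $\sigma\ge8$ and $P_C(0),P_C(t)\ge1/2$, then
$\log_q|C|\le(m-u)(n-u)+O(1)$.
\end{proposition}

\begin{proof}
Let $C_0$ be the set of the $P_C(0)|C|$ codewords that are decoded to
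themselves. As the decoder is $u$-safe, each of them is at distance more
than $u$ from every other codeword. For $\bX\in C$, the set
$\mathcal D=\{\bX'-\bX:\bX'\in C_0,\ \bX'\ne\bX\}$ hence satisfies the
hypotheses of Lemma~\ref{lem:cover} with $M\ge|C_0|-1$. If $\bX+\bE$ is
decoded to $\bX$, then $\bE$ is at distance more than $u$ from every member
of $\mathcal D$. Apply the lemma and average over $\bX$. The last claim
follows from $4K_q^{-2}q^{-8}<1/4$.
\end{proof}

This bound is essentially attained by the usual random coding argument. Take
a uniformly random $\GF(q)$-linear code with dimension $\kappa$, and decode
a word only if exactly one codeword lies within distance $u$ of it. This
decoder is $u$-safe. By (\ref{eq:fraction}), a given error of rank at most
$t$ is left uncorrected with probability less than
$K_q^{-1}q^{\kappa-(m-u)(n-u)}$. Hence $P_C(s)\ge1-\epsilon$ can be achieved
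for all $s\le t$ with $\kappa=(m-u)(n-u)-O(\log(2t/\epsilon))$.

For smaller $u$, padded codes can do better than random codes on square
arrays, even when all ranks up to $t$ must be handled.

\begin{proposition}\label{prop:half}
Let $m=n$, let $t$ be even, and let $t\le u<n-t/2$. There is a
$\GF(q)$-linear code with dimension $(n-t/2)(n-u-t/2)$ and a $u$-safe
polynomial-time decoder such that $P_C(s)\ge1-2K_q^{-2}q^{-t/2}$ for all
$0\le s\le t$.
\end{proposition}

\begin{proof}
Take $h=t/2$ in (\ref{eq:params}), so that $a=b=t/2$ and $d\ge u+1$. Decode
$\bY$ to $\bY-\bF$ if its coset contains a matrix $\bF$ with
$\rk(\bF)\le\min\{t,\alpha(\bF)+\beta(\bF)\}$, and fail otherwise. Such a
matrix has $\lambda(\bF)\ge u+1$. By Lemma~\ref{lem:margin}, the decoder is
well defined, is $u$-safe, and runs in polynomial time.

The zero error is corrected. An error of rank $1\le s\le t$ is corrected
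unless $\alpha\le\rho$ or $\beta\le\rho$, where $\rho=\lceil s/2\rceil-1<a$.
Write the error as $\bA\bB$ with uniform full-rank factors. Then $\alpha$ is
the rank of the upper $a\times s$ block of $\bA$. By (\ref{eq:fraction}),
and because conditioning on $\rk(\bA)=s$ costs a factor of at most
$K_q^{-1}$,
\[
 \Pr[\alpha\le\rho]\le K_q^{-2}q^{-(a-\rho)(s-\rho)}
 \le K_q^{-2}q^{-(a-\rho)(\rho+1)}\le K_q^{-2}q^{-a}.
\]
The same bound holds for $\beta$.
\end{proof}

At the size of a square MRD code, Proposition~\ref{prop:half} gives zero DEP
for all $u\le t+3t^2/(4n-2t)$ while handling all ranks up to $t$. For
comparison, the random coding argument reaches about
$n-\sqrt{n(n-2t)}=t+t^2/(2n)+O(t^3/n^2)$, and the critical rank is
$u^*=t+t^2/(n-t)$.

\end{document}
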